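# A short proof of convergence for approximate Bayesian computation with surrogate posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate Bayesian computation (ABC) can use a surrogate posterior, obtained from a fitted finite mixture, as a summary statistic. Forbes, Nguyen, Nguyen and Arbel stated that the resulting quasi-posterior converges to the true posterior as the tolerance vanishes and the numbers of components and of training points grow. Their argument uses a risk bound for mixture density estimation and a measurable selection theorem. We give a proof that needs only compactness and the strong law of large numbers. It yields almost sure convergence, uniform over almost all observations, in place of convergence in probability and in measure. The original statement requires a correction: two counterexamples show that it is false if read literally. We prove it for every metric when the tolerance goes to zero first and the surrogates are continuous, a property that the original proof also uses. We prove it as an unrestricted joint limit for every metric that keeps distinct posteriors apart in the limit, including the L₂ and Wasserstein-type distances.

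**Keywords** Approximate Bayesian computation, surrogate posteriors, finite mixtures, maximum likelihood, uniform consistency, Hellinger distance.

## 1 Introduction

Approximate Bayesian computation replaces likelihood evaluations with simulations. A parameter $\theta$ is drawn from the prior, data $z$ are simulated given $\theta$, and $\theta$ is kept if $z$ resembles the observation $y$. Forbes et al. (2021) proposed to judge this resemblance through estimated posteriors. A mixture with $K$ components is first fitted to $N$ simulated pairs. A simulation $z$ is then accepted when the fitted conditional densities of $\theta$ given $z$ and given $y$ are within $\epsilon$ in some metric $D$.

Their main result, Theorem 2, asserts that the law of the accepted parameters approaches the true posterior as $\epsilon\to0$ and $K,N\to\infty$. The difficulty is that an average bound on the error of the fit is not enough. The accepted simulations occupy a small set, which might be exactly where the fit is poor.

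Our proof rests on the observation that the hypotheses make the class of all mixtures relatively compact in the supremum norm. The classical consistency argument for maximum likelihood therefore bounds the error at almost every observation at once. It no longer matters where the accepted simulations fall, and the triangle inequality does the rest.

The proof also shows where the statement must be qualified. With a joint limit in $(\epsilon,K,N)$ and an arbitrary metric, the theorem is false, so we do not claim it in that form. We keep its listed hypotheses and prove both natural corrections, one with the metric unrestricted and one with the limit unrestricted.

Earlier work is discussed in Section 2 and the setting is fixed in Section 3. The theorem is stated in Section 4, and the counterexamples are given in Section 5. The whole proof is in Section 7, which does not depend on Section 5.

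## 2 Related work

The only earlier argument known to us is that of Forbes et al. (2021, Sections 8.2 and 8.3). A journal version appeared as Forbes et al. (2022). Our comparisons and equation numbers refer to the preprint, which is the version we have examined.

That argument selects a worst accepted point for each $y$ and lets $\epsilon\to0$. It makes the limiting point a measurable function of $y$ through the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). The fit is controlled by the Kullback–Leibler risk bound of Rakhlin et al. (2005), which builds on Li and Barron (1999). None of these results is used here.

Two steps of that argument do not follow from the listed hypotheses. The first term of their inequality (33) is treated as small uniformly in $K$ and $N$, which fails in Section 5.1. The display before their (40) bounds the measure of a preimage under the selected function by the measure of the set itself, which fails in Section 5.2.

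We retain two ideas from Forbes et al. (2021). One is to write the quasi-posterior as an average of true posteriors and bound it by the worst of them, a step in which they follow Bernton et al. (2019). The other is to compare two true posteriors through a common surrogate. Our Lemma 1 is a version of the compactness argument of Wald (1949), applied to mixtures by Kiefer and Wolfowitz (1956); see Chen (2017) for a review. What we add is the use of its uniform conclusion in the ABC step. The tree in Section 5.2 is adapted from Preiss (1979), as presented by Collins et al. (2020, Section 2).

More recently, Li and Tang (2026) obtained finite-sample guarantees for learned neural summaries. Their bounds are averaged over the observation and leave aside the effect of the ABC tolerance.

## 3 Posterior approximation with finite mixtures

The setting is that of Forbes et al. (2021, Section 5.2). The parameter space $\Theta$ and the observation space $\mathcal Y$ are compact subsets of Euclidean spaces. Each carries a $\sigma$-finite Borel measure. We write $\lambda$ for these measures and for their product on $\mathcal X=\Theta\times\mathcal Y$. For densities $u,v$, put

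$$D_1(u,v)=\int|u-v|\,d\lambda,\qquad D_H^2(u,v)=\int(\sqrt u-\sqrt v)^2\,d\lambda .$$

Comparing integrands gives $D_H^2\le D_1$.

Let $\mathcal H=\{g_\varphi:\varphi\in\Psi\}$ be a family of densities on $\mathcal X$, indexed by a bounded subset $\Psi$ of a Euclidean space. For some positive constants $a,b,B$ and all $x,\varphi,\varphi'$, it satisfies

$$a\le g_\varphi(x)\le b,\qquad |\log g_\varphi(x)-\log g_{\varphi'}(x)|\le B\|\varphi-\varphi'\|_1. \tag{1}$$

In particular, $\lambda(\Theta)$ and $\lambda(\mathcal Y)$ are positive and finite. Let $\mathcal C_K$ be the set of mixtures of at most $K$ members of $\mathcal H$.

The training points $x_n=(\theta_n,y_n)$, $n\ge1$, are drawn independently from the true joint density $\pi$. The fitted density $p^{K,N}$ is any maximizer over $\mathcal C_K$ of

$$L_N(f)=\frac1N\sum_{n=1}^N\log f(x_n).$$

As in the original statement, it is understood that maximizers exist and are chosen so that the probability in (3) below is defined. We abbreviate the true and surrogate posteriors as $\pi_y=\pi(\cdot\mid y)$ and $p_y^{K,N}=p^{K,N}(\cdot\mid y)$.

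The acceptance region is

$$A=A_{\epsilon,y}^{K,N}=\{z\in\mathcal Y: D(p_y^{K,N},p_z^{K,N})\le\epsilon\}.$$

The ABC quasi-posterior is the density of $\theta$ given $z\in A$, namely

$$q_\epsilon^{K,N}(\theta\mid y)=\frac{\int_A\pi_z(\theta)\,\pi(z)\,d\lambda(z)}{\int_A\pi(z)\,d\lambda(z)}, \tag{2}$$

where $\pi(z)$ is the marginal density of the data.

## 4 Theoretical properties

### 4.1 Assumptions

The hypotheses listed by Forbes et al. (2021, Theorem 2) are the following.

**(B1)** $\pi=\int_\Psi g_\varphi\,G_\pi(d\varphi)$ for some probability measure $G_\pi$ on $\Psi$.

**(B2)** $\pi(\theta\mid y)$ is continuous in $\theta$ and $y$.

**(B3)** $D$ is a metric on a class containing all the surrogate posteriors.

**(B4)** For all $K,N$ and $y$, the map $z\mapsto D(p_y^{K,N},p_z^{K,N})$ is continuous.

Their conclusion is that, for all $\alpha,\beta>0$, the probability

$$P_\epsilon^{K,N}=\Pr\Big(\lambda\big\{y: D_H^2\big(q_\epsilon^{K,N}(\cdot\mid y),\pi_y\big)\ge\beta\big\}\le\alpha\Big) \tag{3}$$

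tends to $1$ as $\epsilon\to0$ and $K,N\to\infty$.

Section 5.2 shows that (B1)–(B4) alone do not imply this, in any order of limits. We use one or the other of two further conditions.

**(C)** For all $K,N$ and $\theta$, the map $y\mapsto p^{K,N}(\theta\mid y)$ is continuous.

**(S)** If surrogate posteriors $u_j$ and $v_j$ converge in $D_1$ to $\pi_y$ and $\pi_z$ respectively, and $D(u_j,v_j)\to0$, then $D_1(\pi_y,\pi_z)=0$.

Condition (C) holds whenever the components $g_\varphi$ are continuous. It is implicit in Forbes et al. (2021), who invoke the continuity of $p^{K,N}$ to prove their Lemma 2. Condition (S) holds for the usual metrics, as Remark 1 shows.

### 4.2 Convergence of the ABC quasi-posterior

**Theorem 1.** *In the setting of Section 3, assume (B1)–(B4) and let*

$$R_\epsilon^{K,N}=\operatorname*{ess\,sup}_{y\in\mathcal Y}D_H^2\big(q_\epsilon^{K,N}(\cdot\mid y),\pi_y\big),$$

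*where the essential supremum is taken with respect to $\lambda$. Let $\alpha,\beta>0$ in (3) be arbitrary.*

*(i) Under (C),*

$$\lim_{K,N\to\infty}\limsup_{\epsilon\to0}R_\epsilon^{K,N}=0\ \text{ almost surely},\qquad \lim_{K,N\to\infty}\liminf_{\epsilon\to0}P_\epsilon^{K,N}=1.$$

*(ii) Under (S), with no relation imposed between $\epsilon$, $K$ and $N$,*

$$\lim_{\epsilon\to0,\ K,N\to\infty}R_\epsilon^{K,N}=0\ \text{ almost surely},\qquad \lim_{\epsilon\to0,\ K,N\to\infty}P_\epsilon^{K,N}=1.$$

The last limit is exactly equation (14) of Forbes et al. (2021).

**Sketch of the proof of Theorem 1.** The fitted densities lie in a set that is compact in the supremum norm. Any limit point maximizes the expected log-likelihood, so it equals $\pi$ almost everywhere. Hence

$$\delta^{K,N}=\operatorname*{ess\,sup}_{y\in\mathcal Y}D_1(p_y^{K,N},\pi_y) \tag{4}$$

tends to zero. Outside a null set, two observations with the same surrogate have true posteriors within $2\delta^{K,N}$ of each other. Compactness of $\mathcal Y$ extends this, up to a vanishing error, to observations with nearby surrogates. Averaging as in (2) concludes. The complete proof is in Section 7.

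**Remark 1.** Suppose that $d\le cD$ on the surrogates, where $c$ is a constant and $d$ is a metric on densities such that $D_1$-convergence implies $d$-convergence. Then (S) holds, because

$$d(\pi_y,\pi_z)\le d(\pi_y,u_j)+cD(u_j,v_j)+d(v_j,\pi_z)\to0.$$

Taking $d=D_1$ covers the Hellinger distance and the $L_r$ distances for $1\le r\le\infty$. Taking for $d$ the Wasserstein distance $W_1\le\operatorname{diam}(\Theta)D_1$ covers every $W_r$. It also covers metrics obtained by restricting the couplings, as in the mixture Wasserstein construction of Chen et al. (2019) and Delon and Desolneux (2020).

**Remark 2.** If $D_1\le cD$, as for the $L_2$ distance with $c=\lambda(\Theta)^{1/2}$, then inequality (6) below and the triangle inequality give the explicit bound

$$R_\epsilon^{K,N}\le2\delta^{K,N}+c\epsilon.$$

## 5 Counterexamples

This section serves only to show that the qualifications in Theorem 1 cannot be omitted. Let $\Theta=[-1,1]$ carry the uniform probability measure, and put

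$$h_{\varphi,y}(\theta)=1+\varphi\theta+\frac y4(3\theta^2-1),\qquad |\varphi|\le\tfrac14,\quad 0\le y\le1.$$

These are distinct densities with values in $[1/2,7/4]$.

In both examples, $\lambda$ is a probability measure on a compact set $\mathcal Y\subset[0,1]$, and $\pi(\theta,y)=h_{0,y}(\theta)$. Thus $\pi(y)=1$, $\pi_y=h_{0,y}$, and (B2) holds. By (2), the quasi-posterior is $h_{0,\bar z}$, where $\bar z$ is the $\lambda$-average of $z$ over $A$. Since $(\sqrt u-\sqrt v)^2\ge(u-v)^2/7$ for $0\le u,v\le7/4$, and $\int(3\theta^2-1)^2d\lambda=4/5$, we have

$$D_H^2\big(q_\epsilon^{K,N}(\cdot\mid y),\pi_y\big)\ge\frac{(\bar z-y)^2}{140}. \tag{5}$$

We take $\alpha=1/4$ and $\beta=10^{-5}$ in (3).

### 5.1 Failure of the joint limit under (B1)–(B4) and (C)

Let $\mathcal Y=[0,1]$ with Lebesgue measure, $\Psi=[-1/4,1/4]$ and $g_\varphi(\theta,y)=h_{\varphi,y}(\theta)$. Then (1), (B1) and (C) hold.

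The family is affine in $\varphi$, so $p^{K,N}=g_{\hat\varphi_N}$ for every $K$, where $\hat\varphi_N$ maximizes an almost surely strictly concave log-likelihood. Here $\delta^{K,N}=|\hat\varphi_N|/2$, so Lemma 1 gives $\hat\varphi_N\to0$ almost surely.

Also $\hat\varphi_N\ne0$ almost surely. Indeed, the score at $0$ is $\sum_{n\le N}\theta_n/h_{0,y_n}(\theta_n)$. With all other variables fixed, it vanishes for at most two values of $\theta_1$.

Put $w(0)=1$ and $w(\varphi)=\varphi$ otherwise, and define

$$D(h_{\varphi,y},h_{\varphi',y'})=|\varphi-\varphi'|+|w(\varphi)y-w(\varphi')y'|.$$

This is a metric on a class containing all true and surrogate posteriors, and (B4) holds. Almost surely,

$$D(p_y^{K,N},p_z^{K,N})=|\hat\varphi_N|\,|y-z|.$$

For any fixed $\epsilon>0$, every simulation is therefore accepted once $N$ is large, and $\bar z=1/2$. By (5), the error then exceeds $\beta$ on $\{y:|y-1/2|\ge1/4\}$, a set of measure $1/2$. So $P_\epsilon^{K,N}\to0$ as $K,N\to\infty$, for each $\epsilon>0$, and the joint limit cannot be $1$.

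### 5.2 Failure in every order of limits under (B1)–(B4) alone

Let $T$ be the set of finite and infinite words whose $k$th letter lies in $\{1,\dots,2^k\}$. There are $n_k=2^{1+\dots+k}$ words of length $k$. Give $T$ the tree metric

$$d(u,v)=2^{1-|u\wedge v|}-2^{-|u|}-2^{-|v|},$$

where $|u|$ is the length of $u$ and $u\wedge v$ is the longest common prefix. This space is compact and totally disconnected, so it embeds in a Cantor set.

Let $\mathcal Y'\subset[0,1/3]$ be a homeomorphic copy of the set of infinite words, and let $\mathcal Y''\subset[2/3,1]$ be a homeomorphic copy of $T$. Put $\mathcal Y=\mathcal Y'\cup\mathcal Y''$, and let $s:\mathcal Y\to T$ be the continuous map sending a point to its word.

Take $\lambda=(\mu+\nu)/2$ on $\mathcal Y$. The probability measure $\mu$ on $\mathcal Y'$ makes the letters independent and uniform. The probability measure $\nu$ on $\mathcal Y''$ gives mass $2^{-k}/n_k$ to each word of finite length $k\ge1$.

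If $s(y)$ is infinite, let $r(y)$ be the point of $\mathcal Y'$ with that word. Otherwise let $r(y)=y$. Then $r(y)=y$ almost everywhere, so $g(\theta,y)=h_{0,r(y)}(\theta)$ equals $\pi$ almost everywhere. The family $\mathcal H=\{\pi,g\}$ satisfies (1) and (B1), and almost surely $p^{K,N}=g$ is a maximizer for all $K,N$. Since $r(y)=r(z)$ exactly when $s(y)=s(z)$, the formula

$$D(h_{0,r(y)},h_{0,r(z)})=d(s(y),s(z))$$

defines a metric satisfying (B3) and (B4).

Let $y\in\mathcal Y'$ and $2^{-k}\le\epsilon<2^{1-k}$, with $k\ge1$. An infinite word is accepted exactly when its first $k+1$ letters agree with those of $s(y)$. The prefix of $s(y)$ of length $k$ is accepted too. Hence

$$\nu(A)\ge\frac{2^{-k}}{n_k}=\frac2{n_{k+1}}=2\mu(A).$$

At least two thirds of the accepted mass thus lies in $[2/3,1]$, so $\bar z\ge4/9\ge y+1/9$. By (5), the error exceeds $\beta$ throughout $\mathcal Y'$, which has measure $1/2$. For this choice of maximizer, $P_\epsilon^{K,N}=0$ for all $K,N$ and all $0<\epsilon<1$.

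## 6 Conclusion and perspectives

Convergence of ABC with surrogate posteriors follows from uniform consistency of the surrogates, and for bounded Lipschitz mixture families this consistency follows from compactness. For the usual metrics, the tolerance, the number of components and the training size may vary independently. For a general metric, the tolerance must be small relative to the fitted model.

Like the original theorem, ours does not cover unconstrained Gaussian mixtures. However, Section 7.1 uses the fitting procedure only through the convergence of (4). Any other method giving bounded surrogates with this property can be treated in the same way.

## 7 Proofs

### 7.1 Proof of Theorem 1

By Lemma 1, proved in Section 7.2, $\delta^{K,N}\to0$ almost surely. Fix a training sequence for which this holds.

All true and surrogate posteriors are bounded by $b/(a\lambda(\Theta))$. By (B2) and dominated convergence, $y\mapsto\pi_y$ is continuous for $D_1$. Under (C), so is $y\mapsto p_y^{K,N}$.

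Define

$$E^{K,N}=\{y\in\operatorname{supp}\lambda: D_1(p_y^{K,N},\pi_y)\le\delta^{K,N}\},$$

a subset of $\mathcal Y$ of full measure, and

$$\omega_\epsilon^{K,N}=\sup\big\{D_1(\pi_y,\pi_z): y,z\in E^{K,N},\ D(p_y^{K,N},p_z^{K,N})\le\epsilon\big\}.$$

Let $y\in E^{K,N}$. By (B4), the acceptance region $A$ is a closed neighbourhood of $y$. It has positive measure, because $y\in\operatorname{supp}\lambda$. Thus (2) is well defined and is an average of the densities $\pi_z$ over $z\in A\cap E^{K,N}$. Each of these is within $\omega_\epsilon^{K,N}$ of $\pi_y$ in $D_1$, and so is their average. Since $D_H^2\le D_1$,

$$R_\epsilon^{K,N}\le\omega_\epsilon^{K,N}. \tag{6}$$

**Part (i).** Fix $K,N$ and drop them from the notation. By (C), the set $E$ is compact. Choose $y_j,z_j\in E$ with

$$D(p_{y_j},p_{z_j})\le1/j,\qquad D_1(\pi_{y_j},\pi_{z_j})\ge\omega_{1/j}-1/j.$$

Along a subsequence, $y_j\to y\in E$ and $z_j\to z\in E$. By (B3) and (B4),

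$$D(p_y,p_z)\le D(p_y,p_{y_j})+1/j+D(p_{z_j},p_z)\to0,$$

so $p_y=p_z$. As $\omega_\epsilon$ is monotone in $\epsilon$,

$$\lim_{\epsilon\to0}\omega_\epsilon\le D_1(\pi_y,\pi_z)\le D_1(\pi_y,p_y)+D_1(p_z,\pi_z)\le2\delta.$$

By (6), $\limsup_{\epsilon\to0}R_\epsilon^{K,N}\le2\delta^{K,N}$, which tends to zero.

**Part (ii).** Suppose that $\omega_\epsilon^{K,N}$ does not tend to zero in the joint limit. Then there are $\eta>0$, sequences $K_j,N_j\to\infty$ and points $y_j,z_j\in E^{K_j,N_j}$ such that the surrogates $u_j=p_{y_j}^{K_j,N_j}$ and $v_j=p_{z_j}^{K_j,N_j}$ satisfy

$$D(u_j,v_j)\to0,\qquad\text{while}\qquad D_1(\pi_{y_j},\pi_{z_j})\ge\eta.$$

Along a subsequence, $y_j\to y$ and $z_j\to z$, so that $D_1(\pi_y,\pi_z)\ge\eta$. But

$$D_1(u_j,\pi_y)\le\delta^{K_j,N_j}+D_1(\pi_{y_j},\pi_y)\to0,$$

and likewise $D_1(v_j,\pi_z)\to0$. This contradicts (S). By (6), $R_\epsilon^{K,N}\to0$.

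**The limits of $P_\epsilon^{K,N}$.** The event in (3) occurs whenever $R_\epsilon^{K,N}<\beta$. Take any sequences $K_j,N_j\to\infty$.

In case (ii), for any $\epsilon_j\to0$, the indicators of the corresponding events tend to $1$ almost surely. So do their expectations, by dominated convergence.

In case (i), take for each $j$ any sequence $\epsilon_{j,i}\to0$ as $i\to\infty$. The corresponding indicators satisfy $\liminf_j\liminf_i I_{j,i}=1$ almost surely. Two applications of Fatou's lemma give $\liminf_j\liminf_i\mathbb E I_{j,i}=1$, as required. ∎

### 7.2 Auxiliary result

**Lemma 1.** *In the setting of Section 3 and under (B1), $\delta^{K,N}\to0$ almost surely as $K,N\to\infty$.*

**Proof of Lemma 1.** Write $\|\cdot\|_\infty$ for the supremum norm on bounded measurable functions on $\mathcal X$. By (1), $\|g_\varphi-g_{\varphi'}\|_\infty\le bB\|\varphi-\varphi'\|_1$.

Given $\eta>0$, partition $\Psi$ into finitely many nonempty measurable cells $\Psi_1,\dots,\Psi_m$ of $\|\cdot\|_1$-diameter at most $\eta$, and pick $\varphi_k\in\Psi_k$. For every probability measure $G$ on $\Psi$,

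$$\Big\|\int_\Psi g_\varphi\,G(d\varphi)-\sum_{k=1}^mG(\Psi_k)\,g_{\varphi_k}\Big\|_\infty\le bB\eta. \tag{7}$$

These finite sums lie in a bounded subset of a finite-dimensional space. As $\eta$ is arbitrary, the set of all mixtures is totally bounded, so its uniform closure $\mathcal C$ is compact. The members of $\mathcal C$ are densities with values in $[a,b]$. By (B1), $\pi\in\mathcal C$, and by (7), $\bigcup_K\mathcal C_K$ is dense in $\mathcal C$.

Put $L(f)=\int\pi\log f\,d\lambda$. Both $L$ and $L_N$ are $(1/a)$-Lipschitz on $\mathcal C$. The strong law of large numbers, applied on a countable dense subset, therefore shows that almost surely

$$L_N(f)\to L(f)\quad\text{for all }f\in\mathcal C.$$

Fix a training sequence with this property. It suffices to show that any sequences $K_j,N_j\to\infty$ have a subsequence along which $\delta^{K_j,N_j}\to0$.

By compactness, pass to a subsequence along which $f_j=p^{K_j,N_j}$ converges uniformly to some $f^*\in\mathcal C$. Any finite mixture $f$ belongs to $\mathcal C_{K_j}$ for large $j$, and then

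$$L_{N_j}(f)\le L_{N_j}(f_j)\le L_{N_j}(f^*)+\|f_j-f^*\|_\infty/a.$$

Hence $L(f)\le L(f^*)$. Letting $f$ tend uniformly to $\pi$ gives

$$\int\pi\log(\pi/f^*)\,d\lambda=L(\pi)-L(f^*)\le0.$$

The left side is a Kullback–Leibler divergence, so $f^*=\pi$ almost everywhere. By Fubini's theorem, $D_1(f^*(\cdot\mid y),\pi_y)=0$ for almost every $y$.

Finally, the $y$-marginals of $f_j$ converge uniformly to that of $f^*$ and are at least $a\lambda(\Theta)$. So $f_j(\theta\mid y)\to f^*(\theta\mid y)$ uniformly on $\mathcal X$, and

$$\delta^{K_j,N_j}\le\sup_{y\in\mathcal Y}D_1\big(f_j(\cdot\mid y),f^*(\cdot\mid y)\big)\to0.\qquad∎$$

## References

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis: A Hitchhiker's Guide*. Springer.

Bernton, E., Jacob, P. E., Gerber, M., and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *Journal of the Royal Statistical Society: Series B*, 81:235–269.

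Chen, J. (2017). Consistency of the MLE under mixture models. *Statistical Science*, 32:47–63. arXiv:1607.01251.

Chen, Y., Georgiou, T. T., and Tannenbaum, A. (2019). Optimal transport for Gaussian mixture models. *IEEE Access*, 7:6269–6278.

Collins, B., Kumari, S., and Pestov, V. G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. *ESAIM: Probability and Statistics*, 24:914–934. arXiv:2003.00894.

Delon, J. and Desolneux, A. (2020). A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM Journal on Imaging Sciences*, 13:936–970.

Forbes, F., Nguyen, H. D., Nguyen, T. T., and Arbel, J. (2021). Approximate Bayesian computation with surrogate posteriors. Preprint, version of February 12, 2021.

Forbes, F., Nguyen, H. D., Nguyen, T. T., and Arbel, J. (2022). Summary statistics and discrepancy measures for approximate Bayesian computation via surrogate posteriors. *Statistics and Computing*, 32:85.

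Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27:887–906.

Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. In *Advances in Neural Information Processing Systems 12*.

Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.

Preiss, D. (1979). Invalid Vitali theorems. In *Abstracta, 7th Winter School on Abstract Analysis*, pages 58–60.

Rakhlin, A., Panchenko, D., and Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601.
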